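# The Worst-Case Error of Low-Degree Noise: Certification, Estimation and Tomography in Diamond Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diamond-norm error of $n$-qubit gates whose noise has Kraus operators of fixed Pauli degree $d$. We first show that the error of any channel is determined, within a factor of four, by one column of its process matrix. For degree $d$ and infidelity $r$, the error is $O(\sqrt{n^{\lfloor d/2\rfloor}r})$, and this scaling is attained. We then assume noiseless single-qubit preparation and measurement, and consider a known layer of bounded-size gates, all of which may be non-Clifford. At precision $\epsilon$, certifying the layer takes $O(n^{\lfloor d/2\rfloor}/\epsilon^2)$ experiments, estimating its error within a factor of four takes $O(n^{d+1}/\epsilon^2)$, and learning the noise takes $O(n^{3d}/\epsilon^2)$. The first and third bounds are optimal among protocols without quantum memory. The second is optimal among them up to a factor $n$, and is optimal for random Pauli data when $d\ge2$. With feed-forward measurements, certification remains polynomial in sample complexity behind every known unitary.

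## I. Introduction

Benchmarking experiments usually report an infidelity. Guarantees that hold for every input, including those used in fault tolerance, require the diamond norm. For general noise, converting the first quantity into the second loses a factor exponential in the number of qubits [3]. Even certifying a gate in diamond norm takes exponentially many experiments [4,5], as does tomography [6]. A scalable worst-case theory therefore needs a noise model.

The low-degree ansatz [2] allows coherent errors and correlations between arbitrary qubits. Crupi, Cirac and Baccari [1] showed how to learn such noise with single-qubit operations, behind layers made mostly of Clifford gates. Their sample bound in diamond norm is $n^{O(d)}\epsilon^{-O(1)}$, and the parameters in their proof give order $n^{8d}\epsilon^{-10}$. They ask how the usual figures of merit, notably the diamond-norm error, are expressed by the process matrix within this ansatz.

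We answer this question and bound the cost of three worst-case tasks. For fixed $d$ and a layer of arbitrary bounded-size gates, the sample complexities are as follows, up to constants.

| Task | Single-qubit protocol | Lower bound without quantum memory |
|---|---|---|
| Certify the layer | $n^{\lfloor d/2\rfloor}/\epsilon^2$ | $n^{\lfloor d/2\rfloor}/\epsilon^2$ |
| Estimate its error within a factor of four | $n^{d+1}/\epsilon^2$ | $n^{d}/\epsilon^2$, and $n^{d+1}/\epsilon^2$ for random Pauli data if $d\ge2$ |
| Learn the noise | $n^{3d}/\epsilon^2$ | $n^{3d}/\epsilon^2$ |

Estimating the worst-case error is thus provably cheaper than tomography. None of the exponents depends on whether the gates are Clifford.

Other recent work obtains efficient reconstruction from a local Lindblad generator [7] or from decay of conditional mutual information [8]. We assume neither. Several of our tools have established precedents:

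- Isolating one Kraus operator resembles the leading-Kraus approximation [9].
- The exponent $\lfloor d/2\rfloor$ has a classical analogue for distributions with limited independence [10].
- Our certification test combines Refs. [11] and [12]. The new ingredient is its worst-case guarantee.
- The cubic lower bound follows the scaling of single-copy state tomography [13], and the bound for random Pauli data uses the second-moment method for spiked tensors [14].

Section II defines the model and Sec. III relates the figures of merit. Section IV treats estimation and tomography, Sec. V certification, and Sec. VI optimality. The appendices contain the proofs.

## II. Problem setting

A known unitary $U$ is implemented as $\mathcal C=\mathcal E\circ\mathcal U$, where $\mathcal U=U(\cdot)U^\dagger$ and

$$\mathcal E(\rho)=\sum_{\alpha,\beta}\chi_{\alpha\beta}\,\sigma_\alpha\rho\,\sigma_\beta .$$

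Here $\alpha\in\{0,x,y,z\}^n$ has weight $|\alpha|$, and $0$ also denotes the identity string. The channel has *degree $d$* if $\chi_{\alpha\beta}=0$ whenever $\max(|\alpha|,|\beta|)>d$. We take $1\le d\le n$ and write $D_d=\sum_{j\le d}3^j\binom nj$. The infidelity and the worst-case error are

$$r=1-\chi_{00},\qquad \epsilon_\diamond=\|\mathcal E-\mathrm{id}\|_\diamond=\|\mathcal C-\mathcal U\|_\diamond .$$

A *layer* is a product $U=\bigotimes_iU_i$ of gates on disjoint blocks of at most $b$ qubits. Unlabelled norms of operators are operator norms. The constants $C$ and those implicit in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $b$.

For $0<\epsilon\le1$ we consider three tasks.

- **Certification:** distinguish $\mathcal E=\mathrm{id}$ from $\epsilon_\diamond\ge\epsilon$.
- **Estimation:** output $w$ with $w-\epsilon\le\epsilon_\diamond\le4w+\epsilon$.
- **Tomography:** output $\hat{\mathcal E}$ with $\|\hat{\mathcal E}-\mathcal E\|_\diamond\le\epsilon$.

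As in Ref. [1], single-qubit operations are noiseless. A *random Pauli experiment* prepares an independent uniform Pauli eigenstate on each qubit, applies $\mathcal C$, and measures each qubit in an independent uniform Pauli basis.

Our general lower bounds apply to *memoryless* protocols. In each round, such a protocol prepares any state of the system and a reference, applies $\mathcal C$ once, and makes any measurement. Later rounds may depend on all earlier outcomes.

## III. Figures of merit

The central object is the first column of the process matrix, viewed as an operator:

$$K=\sum_\alpha\chi_{\alpha0}\,\sigma_\alpha . \tag{1}$$

**Theorem 1.** Every channel, of any degree, satisfies

$$\|I-K\|\le\epsilon_\diamond\le4\|I-K\|.$$

For degree $d$, only $D_d$ of the $D_d^2$ entries of $\chi$ therefore matter, up to this factor.

The Hermitian part of $I-K$ is positive, has degree $d$, and has normalized trace $r$. Together these properties limit how far the error can concentrate on a few inputs.

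**Theorem 2.** Let $k=\lfloor d/2\rfloor$. If $K$ has degree at most $d$, in particular if $\mathcal E$ does, then

$$\epsilon_\diamond^2\le16\,e^{4k}\sqrt{D_{2k}}\;r=O(n^kr). \tag{2}$$

Conversely, for $k\ge1$, even $n\ge2k$ and $0<t\le1$, some channel of degree $2k$ has $\epsilon_\diamond\ge t$ and $r\le2t^2(k/n)^k$.

For $k\ge1$ we have $\sqrt{D_{2k}}\le(3en/2k)^k$, so the largest possible ratio $\epsilon_\diamond^2/r$ is $(n/k)^k$ up to a factor $e^{O(k)}$. Degree-one noise satisfies $\epsilon_\diamond\le4\sqrt r$ at every system size.

The computational cost of evaluating the error changes between degrees two and three.

**Proposition 3.** The norm of an operator of degree at most two, given by its Pauli coefficients, can be approximated within an absolute constant factor in polynomial time. For $d\ge3$, approximating $\epsilon_\diamond$ within any constant factor is NP-hard, even when $\chi$ is given exactly.

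## IV. Tomography protocol

Let $U$ be a layer. On block $i$, introduce the orthonormal basis

$$|\alpha_i\rangle=(\sigma_{\alpha_i}U_i\otimes I)|\Phi\rangle,$$

where $|\Phi\rangle$ is the standard maximally entangled state. In this basis the normalized Choi state of $\mathcal C$ is $\chi$.

A random Pauli experiment has the same statistics as the six-state measurement on every qubit of the Choi state, with the input states complex conjugated. This is a product measurement $\bigotimes_iM_i(x_i)$ on $\chi$.

Let $\Gamma_i(x_i)$ be the usual shadow snapshot [15]: the tensor product of $3|v\rangle\langle v|-I$ over the states $v$ observed in block $i$. For an operator $O$ on that block, put $\hat O(x_i)=\operatorname{tr}[O\,\Gamma_i(x_i)]$. Then

$$\sum_{x_i}\hat O(x_i)M_i(x_i)=O,\qquad|\hat O(x_i)|\le9^b\|O\|. \tag{3}$$

Multiplying such estimators over all blocks can give exponential variance. We avoid this by truncated inclusion–exclusion. Let $Q_i=I-|0\rangle\langle0|$ on block $i$. Let $S$ be the set of blocks on which $\alpha$ or $\beta$ is nontrivial, and put $t_{\alpha\beta}=d-\max(|\alpha|,|\beta|)$. For $|\alpha|,|\beta|\le d$, define

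$$Y_{\alpha\beta}=\prod_{i\in S}\widehat{|\beta_i\rangle\langle\alpha_i|}\ \sum_{\substack{T\cap S=\emptyset\\|T|\le t_{\alpha\beta}}}(-1)^{|T|}\prod_{i\in T}\hat Q_i . \tag{4}$$

For degree-$d$ noise the truncation causes no bias. Diamond-norm guarantees require control of every linear combination of the entries, and Appendix C proves

$$\mathbb E\Big|\sum_{\alpha,\beta}c_{\alpha\beta}Y_{\alpha\beta}\Big|^2\le C\sum_{\alpha,\beta}|c_{\alpha\beta}|^2\,n^{t_{\alpha\beta}} . \tag{5}$$

Entries of low weight may have large variance, but there are correspondingly few of them.

**Theorem 4.** Let $U$ be any known layer and let $\mathcal E$ have degree $d$. The following hold for random Pauli experiments, with probability at least $1-\delta$.

(a) With $O(n^d[n+\log(1/\delta)]/\epsilon^2)$ experiments, the empirical mean $\hat K$ of $\sum_\alpha Y_{\alpha0}\sigma_\alpha$ satisfies $\|\hat K-K\|\le\epsilon/4$. Hence $w=\|I-\hat K\|$ solves estimation.

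(b) With $O(n^{2d}[n^d+\log(1/\delta)]/\epsilon^2)$ experiments, one obtains a degree-$d$ channel within diamond distance $\epsilon$ of $\mathcal E$. With $O(n^{3d}\log(2n/\delta)/\epsilon^2)$ experiments, this can be done in polynomial time.

The coefficients of $\hat K$ are computable in polynomial time. By Proposition 3, the worst-case error of degree-two noise can therefore be estimated in polynomial time from $O(n^3/\epsilon^2)$ experiments, up to an absolute constant factor and additive error $\epsilon$. No connectivity assumption is needed.

## V. Certification of arbitrary circuits

By Theorem 2, ruling out a polynomially small infidelity rules out a given worst-case error. This can be done without inverting $U$ on the hardware.

**Theorem 5.** Let $U$ be any known unitary and let $\mathcal E$ have degree $d$. There is a test using product inputs and single-qubit measurements that always accepts $\mathcal E=\mathrm{id}$, and rejects with probability at least $1-\delta$ if $\epsilon_\diamond\ge\epsilon$. It uses

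$$O\big(g\,n^{\lfloor d/2\rfloor}\log(1/\delta)/\epsilon^2\big)$$

experiments, where $g=n$ in general, $g=b$ for a layer, and $g=2$ for a Clifford circuit of any depth.

Outside the Clifford case, the measurement bases are not restricted to Pauli bases and may depend on earlier outcomes in the same experiment. For general $U$, we do not claim that they can be computed efficiently. Some freedom of this kind is necessary.

**Proposition 6.** There is a circuit of $n-1$ two-qubit gates for which certification against degree-one noise takes $2^{\Omega(n)}$ single-use experiments, if inputs are products of Pauli eigenstates and each qubit is measured in a Pauli basis. This holds even with feed-forward.

## VI. Optimality

**Theorem 7.** There is an absolute $\epsilon_0>0$ such that the following hold for every $U$, $n\ge2d$ and $\epsilon\le\epsilon_0$. A memoryless protocol that succeeds with probability at least $2/3$ on all degree-$d$ channels needs:

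(a) $\Omega(n^{\lfloor d/2\rfloor}/\epsilon^2)$ uses for certification;

(b) $\Omega(n^d/\epsilon^2)$ uses for estimation, and $\Omega(n^{d+1}/\epsilon^2)$ if $d\ge2$ and it uses only random Pauli experiments;

(c) $\Omega(n^{3d}/\epsilon^2)$ uses for tomography.

In particular, the experiment proposed in Ref. [1], with the postprocessing of Sec. IV, is an optimal memoryless tomography scheme for every layer. Entangled inputs, global measurements and adaptivity can together improve it only by a factor depending on $d$ and $b$.

## VII. Conclusion

One column of the process matrix determines the worst-case error up to a constant. For low-degree noise, this gives the sharp dependence on system size in the conversion from infidelity to diamond norm. It also separates the costs of certification, estimation and tomography.

The sample bounds assume exact low degree and trusted single-qubit operations. A factor $n$ remains between our bounds for estimation by general memoryless protocols. Behind an arbitrary deep circuit, we have proved polynomial sample complexity only for certification. Whether single-qubit operations also suffice there for estimation and tomography remains open.

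## Appendix A: Proofs for the figures of merit

**Proof of Theorem 1.** Let $E_j$ be Kraus operators of $\mathcal E$ and put $c_j=2^{-n}\operatorname{tr}E_j$. Then $K=\sum_j\bar c_jE_j$ and $\sum_j|c_j|^2=\chi_{00}\le1$. Therefore

$$\mathcal R=\mathcal E-K(\cdot)K^\dagger=\sum_{j,l}(\delta_{jl}-\bar c_jc_l)\,E_j(\cdot)E_l^\dagger \tag{A1}$$

is completely positive. In particular $K^\dagger K\le I$, and

$$\|\mathcal R\|_\diamond=\|I-K^\dagger K\|\le2\|I-K\|.$$

Also $\|K(\cdot)K^\dagger-\mathrm{id}\|_\diamond\le2\|I-K\|$. Adding these gives the upper bound.

For a uniformly random Pauli string $P$, we have $\mathbb E_P\,P\sigma_\alpha P=\delta_{\alpha0}I$. Hence

$$\mathbb E_P\,\mathcal E^\dagger(P)P=\sum_\beta\chi_{0\beta}\sigma_\beta=K^\dagger .$$

It follows that $\|I-K\|\le\max_P\|\mathcal E^\dagger(P)-P\|\le\epsilon_\diamond$. ∎

**Proof of Eq. (2).** Put $A=I-(K+K^\dagger)/2$. Since $\|K\|\le1$, we have $A\ge0$, and its normalized trace is $r$. For a pure state $\psi$ of the system and a reference, Eq. (A1) gives

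$$\langle\psi|(\mathcal E\otimes\mathrm{id})(\psi)|\psi\rangle\ge|\langle\psi|K|\psi\rangle|^2\ge1-2\|A\|.$$

By the Fuchs–van de Graaf inequality, $\epsilon_\diamond^2\le8\|A\|$.

The map $A\mapsto\tilde A=\sigma_y^{\otimes n}A^{T}\sigma_y^{\otimes n}$ preserves positivity and multiplies $\sigma_\alpha$ by $(-1)^{|\alpha|}$. Thus $A'=A+\tilde A$ satisfies $A'\ge A\ge0$, has degree at most $2k$, and has normalized trace $2r$.

Let $v$ be a top eigenvector of $A'$ and set $f(P)=\langle v|PA'P|v\rangle$. Encode $P$ by $2n$ bits. Then $f$ is nonnegative, has mean $2r$, has degree at most $4k$, and has at most $D_{2k}$ nonzero Fourier coefficients.

A function of degree $\ell$ on the Boolean cube satisfies $\|f\|_2\le e^\ell\|f\|_1$ [16, Theorem 9.22]. With Cauchy–Schwarz, this gives

$$\|A\|\le f(I)\le\sqrt{D_{2k}}\,\|f\|_2\le2e^{4k}\sqrt{D_{2k}}\,r .$$

The converse part of Theorem 2 is proved in Appendix B.1. ∎

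**Proof of Proposition 3, first part.** At the cost of a factor two, treat the Hermitian and anti-Hermitian parts separately. Write a Hermitian operator as $A=A_0+A_1+A_2$, by degree.

For $t\in[0,1]$, the operator $A_0+tA_1+t^2A_2$ is the image of $A$ under a product of depolarizing channels, so its norm is at most $\|A\|$. Interpolation at $t=0,\frac12,1$ shows that $\sum_j\|A_j\|$ is within an absolute constant factor of $\|A\|$.

The norms of $A_0$ and $A_1$ are explicit. Write $A_2=\sum_{p,q}c_{pq}\sigma_p\sigma_q$, where $p,q$ range over the $3n$ single-qubit Paulis. The matrix $c$ is real and symmetric, and vanishes when $p,q$ act on the same qubit. Let

$$s=\max\sum_{p,q}c_{pq}\langle u_p,v_q\rangle$$

over real unit vectors. This is a semidefinite program. Choosing $u_p=\pm\sigma_p\psi$ and $v_q=\sigma_q\psi$, viewed as real vectors, shows that $\|A_2\|\le s$.

Grothendieck's inequality [17] gives $s\le K_G\max x^Tcy$ over sign vectors, with $K_G<2$. For $z\in[-1,1]^{3n}$, the product state with Bloch vectors $z/\sqrt3$ shows that $|z^Tcz|\le3\|A_2\|$. Applying this to $z=(x\pm y)/2$ gives $s\le6K_G\|A_2\|$. The hardness statement is proved in Appendix B.2. ∎

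## Appendix B: Explicit noise models

### 1. Collective errors

Put $m=n^{-1}\sum_iZ_i$ and $h=m^k$. Consider the commuting operators

$$L=I+ith-t^2h^2,\qquad t\sqrt{1-t^2}\,h,\qquad\frac{t^2}{n}\,h\,m^j(Z_p-Z_q),$$

where $p<q$ and $0\le j<k$. All have degree at most $2k$. They are the Kraus operators of a channel, because

$$I-L^\dagger L=t^2(1-t^2)h^2+t^4h^2(I-h^2),$$

$$I-h^2=(I-m^2)\sum_{j<k}m^{2j},\qquad I-m^2=n^{-2}\sum_{p<q}(Z_p-Z_q)^2 .$$

The infidelity satisfies

$$r\le1-|2^{-n}\operatorname{tr}L|^2\le2t^2\,2^{-n}\operatorname{tr}m^{2k}\le2t^2\frac{(2k-1)!!}{n^k}\le2t^2(k/n)^k .$$

Take computational basis states $x,y$ with $m(x)=1$ and $m(y)=0$. The channel multiplies $|x\rangle\langle y|$ by $1+it-t^2$, so $\epsilon_\diamond\ge t$. This completes the proof of Theorem 2. ∎

### 2. Coherent errors under a stochastic background

Let $J$ be a set of nonidentity $Z$-strings of weight at most $d$. For $\theta\in\mathbb R^J$ and $0<\gamma\le\frac12$, put

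$$H=\sum_{\alpha\in J}\theta_\alpha\sigma_\alpha,\qquad a=\sqrt{1-\gamma},\qquad\lambda=\frac{|J|\,|\theta|^2}{\gamma a^2}.$$

Assume $\lambda\le1$. Let $B=(I-\lambda\theta\theta^T/|\theta|^2)^{1/2}$, with $B=I$ if $\theta=0$. The operators

$$aI+iH/a,\qquad\sqrt{\gamma/|J|}\,\sum_{\beta\in J}B_{\alpha\beta}\sigma_\beta\quad(\alpha\in J)$$

define a channel $\mathcal E_\theta$ with

$$\chi_{00}=1-\gamma,\qquad\chi_{\alpha0}=i\theta_\alpha,\qquad\chi_{\alpha\beta}=\gamma\,\delta_{\alpha\beta}/|J|\qquad(\alpha,\beta\in J).$$

In particular, $I-K=\gamma I-iH$. The associated Stinespring isometries satisfy

$$I-\operatorname{Re}(V_0^\dagger V_\theta)=\frac{\gamma}{|J|}\big(1-\sqrt{1-\lambda}\big)\frac{H^2}{|\theta|^2}\le2H^2, \tag{B1}$$

where $\operatorname{Re}$ denotes the Hermitian part.

**Proof of Proposition 3, second part.** Consider systems of parity equations on three distinct variables each. For every $\eta>0$, it is NP-hard to distinguish systems in which a fraction $1-\eta$ can be satisfied from those in which at most $\frac12+\eta$ can [18].

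Encode the number of satisfied minus violated equations as a cubic $Z$-polynomial $H$. Since $H$ is odd, its norm equals its maximum. Approximating $\|H\|$ within any constant factor is therefore NP-hard.

Rescale $H$ so that $1/(200|J|)\le|\theta|\le1/(100|J|)$, and take $\gamma=2|J||\theta|^2$. Then $\lambda\le1$ and $\gamma\le|\theta|\le\|H\|$. Theorem 1 gives $\|H\|\le\epsilon_\diamond\le8\|H\|$. ∎

## Appendix C: Proofs of sample complexity

### 1. Mean and covariance of the estimator

By Eq. (3), the term indexed by $T$ in Eq. (4) has expectation $(-1)^{|T|}$ times a sum of entries $\chi_{\alpha'\beta'}$. The strings $\alpha',\beta'$ agree with $\alpha,\beta$ on $S$, agree with each other outside $S$, and are nontrivial on every block of $T$. All these entries vanish if $|T|>t_{\alpha\beta}$.

We may thus include every $T$ without changing the expectation. The full sum estimates $\bigotimes_{i\notin S}(I-Q_i)$, the projector onto the identity string outside $S$. Hence $\mathbb EY_{\alpha\beta}=\chi_{\alpha\beta}$.

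The next lemma is a discrete version of the number-operator estimates used in Fock space. Call a function *centered in block $i$* if averaging $x_i$ with weights $\langle0|M_i(x_i)|0\rangle$ gives zero.

**Lemma 8.** Let $F=\sum_{|R|\le2d}F_R$, where $F_R$ depends only on the blocks in $R$ and is centered in each of them. For data from a degree-$d$ channel,

$$\mathbb E|F|^2\le2^{8d}\sum_R\|F_R\|_\infty^2 .$$

*Proof.* Dilate each block measurement to a projective one, so that $F$ becomes a multiplication operator. Call a block excited if it is orthogonal to the image of $|0\rangle$. Let $\Pi_T$ project onto the states whose set of excited blocks is $T$.

The dilated state $\chi$ is a mixture of unit vectors $\psi$ with at most $d$ excited blocks. It suffices to bound $|\langle\varphi|F|\psi\rangle|$ for unit vectors $\varphi$ with at most $3d$ excited blocks.

By locality and centering, $\Pi_TF_R\Pi_{T'}=0$ unless $T\triangle T'\subseteq R\subseteq T\cup T'$. In a nonzero term we can therefore write

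$$T=X\cup P,\qquad T'=X\cup P',\qquad R=P\cup P'\cup X',$$

where $X,P,P'$ are disjoint and $X'\subseteq X$. Put $u_T=\|\Pi_T\varphi\|$, $v_T=\|\Pi_T\psi\|$ and $f_R=\|F_R\|_\infty$. Then

$$|\langle\varphi|F|\psi\rangle|\le\sum_X\sum_{X'\subseteq X}\sum_{P,P'}u_{X\cup P}\,v_{X\cup P'}\,f_{P\cup P'\cup X'} .$$

There are at most $2^d$ choices of $X'$. For each, $\sum_{P,P'}f^2_{P\cup P'\cup X'}\le2^{2d}\|f\|_2^2$. Cauchy–Schwarz in $(P,P')$, and then in $X$, bounds the right-hand side by

$$2^{2d}\|f\|_2\Big(\sum_{X,P}u_{X\cup P}^2\Big)^{1/2}\Big(\sum_{X,P'}v_{X\cup P'}^2\Big)^{1/2}\le2^{2d}\,2^{3d/2}\,2^{d/2}\|f\|_2 .\qquad∎$$

To obtain Eq. (5), group the terms of $\sum c_{\alpha\beta}Y_{\alpha\beta}$ by $R=S\cup T$. This set has at most $2d$ blocks. Every factor in Eq. (4) is centered, because the operator it estimates has zero expectation in $|0\rangle$.

Each $R$ receives at most $16^{2bd}$ terms, each bounded by $9^{2bd}|c_{\alpha\beta}|$. Each pair $(\alpha,\beta)$ contributes to at most $(d+1)n^{t_{\alpha\beta}}$ sets $R$. Cauchy–Schwarz and Lemma 8 now give Eq. (5).

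### 2. Proof of Theorem 4

We use the following form of the matrix Bernstein inequality [19]. Suppose a random $q\times q$ matrix satisfies $\|Z\|\le R$, $\|\mathbb EZZ^\dagger\|\le v$ and $\|\mathbb EZ^\dagger Z\|\le v$. Then the mean of $O((v/\epsilon^2+R/\epsilon)\log(2q/\delta))$ independent copies is within $\epsilon$ of $\mathbb EZ$, with probability at least $1-\delta$.

We also use

$$\sum_{|\alpha|\le d}n^{-|\alpha|}\le\sum_j3^j/j!\le e^3 . \tag{C1}$$

**(a)** Let $Z=\sum_\alpha Y_{\alpha0}\sigma_\alpha$, so that $\mathbb EZ=K$. Since $|Y_{\alpha0}|\le Cn^{d-|\alpha|}$, Eq. (C1) gives $\|Z\|\le Cn^d$.

For a unit vector $\psi$, apply Eq. (5) to each coordinate of $Z\psi$:

$$\mathbb E\|Z\psi\|^2\le C\sum_\alpha n^{d-|\alpha|}\|\sigma_\alpha\psi\|^2\le Cn^d .$$

The same bound holds for $Z^\dagger$. Matrix Bernstein with $q=2^n$ gives the claim about $\hat K$, and Theorem 1 gives the claim about $w$.

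**(b)** Let $W$ be the diagonal matrix with entries $n^{|\alpha|/2}$. Consider a difference $\Delta$ of degree-$d$ channels, with process matrix $\xi$. For a pure input $\psi$ including a reference, let $B$ have columns $\sigma_\alpha\psi$. The output of $\Delta$ is $B\xi B^\dagger$. By Hölder's inequality and Eq. (C1),

$$\|\Delta\|_\diamond\le\max_\psi\|BW^{-1}\|_F^2\,\|W\xi W\|\le e^3\|W\xi W\|. \tag{C2}$$

Now let $Z=WYW$, which is Hermitian. Since $|\alpha|+|\beta|+t_{\alpha\beta}\le2d$, Eq. (5) gives

$$\mathbb E|u^\dagger Zv|^2\le Cn^{2d}\quad\text{for all unit vectors }u,v. \tag{C3}$$

Take a $\frac14$-net of the unit sphere of $\mathbb C^{D_d}$ with at most $9^{2D_d}$ points. By median of means and a union bound, $O(n^{2d}[D_d+\log(1/\delta)]/\eta^2)$ experiments estimate $v^\dagger W\chi Wv$ within $\eta$ at every net point.

Output any degree-$d$ channel that agrees with all these estimates within $\eta$. The true channel is one such choice. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on the net. Hence $\|W(\hat\chi-\chi)W\|\le4\eta$. Taking $\eta=\epsilon/(4e^3)$ in Eq. (C2) proves the first claim.

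For the efficient version, sum Eq. (C3) over an orthonormal basis of vectors $u$ to get $\|\mathbb EZ^2\|\le Cn^{3d}$. The bound $|Y_{\alpha\beta}|\le Cn^{t_{\alpha\beta}}$ gives $\|Z\|\le\|Z\|_F\le Cn^{2d}$. Matrix Bernstein with $q=D_d$ then estimates $W\chi W$ within $\eta$ from the stated number of experiments.

Finally, find a degree-$d$ channel for which $W\hat\chi W$ is within $2\eta$ of this estimate in operator norm. This is a semidefinite program of polynomial size, since trace preservation consists of at most $D_d^2$ linear equations. Equation (C2) completes the proof. ∎

### 3. Proof of Theorem 5

Say that a test for a pure state $\psi$ has *gap* $1/g$ if it always accepts $\psi$ and rejects every $\rho$ with probability at least $(1-\langle\psi|\rho|\psi\rangle)/g$. Gupta, He and O'Donnell [11] proved that every $n$-qubit pure state has a one-copy test of gap $1/n$ using adaptive single-qubit measurements.

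For a product over blocks, run their test on every block and accept if all accept. The acceptance operator is a tensor product with second eigenvalue at most $1-1/b$, so the gap is $1/b$. For a stabilizer state, measuring a uniformly random stabilizer gives gap $1/2$.

Following Ref. [12], choose the $Z$ or the $X$ product basis with equal probability and prepare a uniformly random element $|s\rangle$. Apply $\mathcal C$ and test the output against $U|s\rangle$.

Let $\chi'$ be the process matrix of $\mathcal U^{-1}\circ\mathcal E\circ\mathcal U$, so that $\chi'_{00}=1-r$. The mean output fidelities in the two bases are

$$\sum_{\alpha\in\{0,z\}^n}\chi'_{\alpha\alpha}\qquad\text{and}\qquad\sum_{\alpha\in\{0,x\}^n}\chi'_{\alpha\alpha}.$$

Their sum is at most $2-r$. Each experiment therefore rejects with probability at least $r/(2g)$. If $\epsilon_\diamond\ge\epsilon$, Theorem 2 gives $r=\Omega(\epsilon^2/n^{\lfloor d/2\rfloor})$. Repeat the experiment and reject if any run rejects. ∎

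## Appendix D: Proofs of the lower bounds

A memoryless protocol can absorb $U$ into its input. We therefore take $U=I$, except when discussing Pauli experiments.

### 1. Certification

**Lemma 9.** Let $V_0$ and a random $V_z$ be Stinespring isometries into a common space, with

$$\mathbb E_z\big[I-\operatorname{Re}(V_0^\dagger V_z)\big]\le\mu I .$$

A memoryless protocol that distinguishes the channel of $V_0$ from that of every $V_z$, with success probability $2/3$, needs $N=\Omega(1/\mu)$ uses.

*Proof.* Let $P$ and $P_z$ be the distributions of the transcript. Let $h_j(z)\ge0$ be the expectation of $I-\operatorname{Re}(V_0^\dagger V_z)$ in the input of round $j$. By monotonicity of fidelity, the two conditional outcome distributions have Bhattacharyya coefficient at least $1-h_j(z)$.

Define $P'_z$ by using $V_z$ until the next round would make $\sum_jh_j(z)$ exceed $1/200$, and using $V_0$ from then on. Backward induction shows that $P$ and $P'_z$ have Bhattacharyya coefficient at least $1-1/200$. Their total variation distance is therefore at most $0.1$.

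The experiments defining $P_z$ and $P'_z$ agree until the switch. Consequently,

$$\mathrm{TV}(P,P_z)\le0.2+P(\text{switch})\le0.2+200\,\mathbb E_P\sum_jh_j(z).$$

Averaging over $z$ gives $1/3\le0.2+200N\mu$. ∎

For Theorem 7(a) with $k\ge1$, take the channel of Appendix B.1 with $t=\epsilon$, leaving one qubit idle if $n$ is odd. Replace each $Z_i$ by $z_iZ_i$, for independent uniform signs $z_i$. Against the identity channel, $V_0^\dagger V_z=L_z$, so Lemma 9 applies with $\mu=O(\epsilon^2/n^k)$. For $d=1$, use the rotation $e^{i\epsilon Z_1}$ and $\mu=\epsilon^2$. ∎

### 2. Estimation

Choose $d$ disjoint groups of $n'=\lfloor n/d\rfloor$ qubits. Let $J$ consist of the products of one $Z$ from each group, and put $D=|J|=(n')^d$. In Appendix B.2, take $\gamma=\epsilon$ and

$$(\theta_z)_\alpha=\frac{14\epsilon}{D}\prod_{i\in\operatorname{supp}\alpha}z_i$$

for uniform signs $z_i$. Then $|\theta_z|^2=196\epsilon^2/D$, and $\lambda\le1$ for $\epsilon\le1/200$.

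The channel $\mathcal E_0$ has $\epsilon_\diamond\le2\epsilon$. By Theorem 1, each $\mathcal E_{\theta_z}$ has $\epsilon_\diamond\ge\|H_z\|=14\epsilon$. A valid estimate is at most $3\epsilon$ in the first case and at least $13\epsilon/4$ in the second, so it distinguishes them.

Since $\mathbb E_zH_z^2=(196\epsilon^2/D)I$, Eq. (B1) and Lemma 9 give $N=\Omega(D/\epsilon^2)$.

Now let $d\ge2$. For any $U$, a random Pauli experiment is a fixed measurement $M(x)$ on $\chi$. Its distribution $p_\theta$ is affine in $\theta$, and

$$|p_\theta(x)-p_0(x)|^2\le4M(x)_{00}\;\theta^TM(x)\theta,\qquad p_0(x)\ge(1-\gamma)M(x)_{00}.$$

Hence $\sum_xp_\theta(x)p_{\theta'}(x)/p_0(x)=1+\theta^TF\theta'$ for a matrix $0\le F\le5I$.

For $N$ experiments, compare the mixture over $z$ with $p_0^{\otimes N}$. The second moment of the likelihood ratio is at most

$$\mathbb E_{z,z'}\exp(N\theta_z^TF\theta_{z'}).$$

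Fix $z'$ and the signs of $z$ outside the first two groups. The exponent becomes $x^TBy$, where $x,y$ are uniform sign vectors and $\|B\|_F\le5N|\theta_z|^2/n'$.

Since $\cosh s\le e^{s^2/2}$, replacing $x$ and then $y$ by standard Gaussian vectors can only increase the expectation. For $\|B\|_F<1$ this gives

$$\mathbb E\,e^{x^TBy}\le\det(I-B^TB)^{-1/2}\le(1-\|B\|_F^2)^{-1/2}.$$

If $N\le n'D/(1960\epsilon^2)$, then $\|B\|_F\le\frac12$ and the second moment is at most $2/\sqrt3$. The total variation distance is then below $0.2$, which rules out success probability $2/3$. This proves Theorem 7(b). ∎

### 3. Tomography

Keep $J$ and $D$ as above, and put $P=D(D-1)/2\ge D^2/4$. For $u\in\{\pm1\}^P$, let $A_u$ be the real antisymmetric $D\times D$ matrix with entries $a\,u_j$ above the diagonal.

The standard norm bound for random sign matrices gives an absolute constant $L$ such that $\|A_u\|\le La\sqrt D$ for at least $99\%$ of all $u$. Call these $u$ *good*. Set $a=20L\epsilon/\sqrt D$. For small enough $\epsilon_0$, each good $u$ and each of its single-sign flips $u^j$ give matrices of norm at most $\frac12$.

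Define a process matrix supported on $J$ by

$$\chi^u=(I+iA_u)/D,$$

replacing $A_u$ by zero if its norm exceeds $\frac12$. This matrix is positive. It defines a channel, because the strings in $J$ commute and $A_u$ is antisymmetric.

In any round, the outcome probabilities have the form $p_u(y)=\operatorname{tr}(M_y\chi^u)$. Here $(M_y)_{\beta\alpha}=\langle\psi|\sigma_\beta E_y\sigma_\alpha|\psi\rangle$, for a purified input $\psi$ and measurement effects $E_y$. Thus $M_y\ge0$ and $\sum_y\operatorname{tr}M_y=D$.

For good $u$ and $j=(\alpha,\beta)$,

$$|p_u(y)-p_{u^j}(y)|^2\le\frac{16a^2}{D^2}(M_y)_{\alpha\alpha}(M_y)_{\beta\beta},\qquad p_{u^j}(y)\ge\frac{\operatorname{tr}M_y}{2D}.$$

Bounding relative entropy by the chi-squared divergence gives $\sum_j\mathrm{KL}(p_u\|p_{u^j})\le16a^2$. By the chain rule, the corresponding sum for the full transcripts is at most $16Na^2$.

Suppose $N\le10^{-5}P/a^2$. For good $u$, Pinsker's inequality bounds the total variation distance between the transcripts for $u$ and $u^j$ by $0.01$ on average over $j$. For uniform $u$, every estimator therefore gets an expected fraction at least $\frac12(1-0.01-0.01)=0.49$ of the signs wrong.

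On the other hand, given a tomographic estimate, choose a good $\hat u$ whose channel is within $\epsilon$ of it, if one exists. Suppose $u$ is good and tomography succeeds. The diamond distance dominates the trace distance between normalized Choi states, so $\|A_u-A_{\hat u}\|_1\le2\epsilon D$. If $h$ signs differ, then

$$8a^2h=\|A_u-A_{\hat u}\|_F^2\le2\epsilon D\cdot2La\sqrt D .$$

This gives $h\le D^2/40\le P/10$. The expected fraction of wrong signs is then at most $0.01+\frac13+\frac23\cdot0.1=0.41$, a contradiction.

Thus $N=\Omega(P/a^2)=\Omega(D^3/\epsilon^2)$, which proves Theorem 7(c). ∎

### 4. Proof of Proposition 6

Let $V=(X+Y+Z)/\sqrt3$ and

$$U=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes V^{\otimes(n-1)} .$$

Compare the identity channel with $Z_1(\cdot)Z_1$. On a product input, the outputs differ only in the sign between the two branches.

Fix a target qubit, a Pauli eigenstate $s$ and a Pauli measurement basis. Up to relabelling, the outcome distributions of $s$ and $Vs$ are either $(1,0)$ and $(\frac13,\frac23)$, or $(\frac12,\frac12)$ and $(\frac56,\frac16)$. In both cases their Bhattacharyya coefficient is below $0.94$.

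Sum the absolute interference terms backward through the measurement tree. Each target qubit contributes a factor at most $0.94$, whatever the order and the adaptive choices. One experiment therefore has total variation distance at most $0.94^{n-1}$, and $N$ adaptive experiments have distance at most $N\cdot0.94^{n-1}$. ∎
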